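# Reverse Born Domination for Finite-Range Observables in Lattice Gibbs States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case expectation of an observable over a sandwiched Rényi ball is at most the classical worst case computed from its Born measure. Rey-Bellet calls the difference the quantum deflation, and suggests that it should be strong for local observables of many-body Gibbs states. We determine how strong it can be for spin systems on $\mathbb Z^d$ whose Hamiltonian and observable have finite range. At inverse temperature $\beta$, measured in units of the local interaction strength, the Gibbs state is a mixture of states whose expectation values follow the Born law exactly, contracted about its mean by a factor $c=e^{-C(1+\beta)}$. The constant $C$ depends only on $d$, the range and the single-site dimension. Hence the quantum worst-case excess over the mean is at least $c$ times the measured one, for every volume, budget and order $\alpha\in[\frac12,\infty]$. The same decomposition gives reverse Golden–Thompson and Araki–Lieb–Thirring inequalities for these systems, uniformly in the volume and in the size of the observable. The exponential dependence on $\beta$ is necessary at every $\alpha\ge1$: a three-body observable in a product state of qubits has ratio $O(\beta e^{-\beta/4})$ at a suitable budget. For $\frac12\le\alpha<1$ the ratio is always at least $(1-\alpha)/\alpha$.

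## 1. Introduction

How much can noncommutativity improve a worst-case bound in a large system? Let $\sigma$ be a faithful state and $L$ an observable, with mean $\mu=\operatorname{tr}(L\sigma)$ and Born measure $\nu_L$. For the sandwiched Rényi divergence $D_\alpha$, $\alpha\in[\frac12,\infty]$, consider the robust value and its measured counterpart,
$$
V_\alpha(q)=\sup\{\operatorname{tr}(L\rho):D_\alpha(\rho\|\sigma)\le q\},\qquad
V^{\rm meas}_\alpha(q)=\sup\Big\{\sum_\ell \ell\,P(\ell):D_\alpha(P\|\nu_L)\le q\Big\}.
$$
Rey-Bellet [1] shows that $V_\alpha$ is the classical robust value of a spectral measure $\omega_\alpha$. His Born domination [1, Prop. 6.1] states that $V_\alpha\le V_\alpha^{\rm meas}$, and that $\omega_\infty$ lies below $\nu_L$ in the convex order.

The dependence of this *deflation* on the size of the system is left open in [1, §7]. The expectation stated there is that $\operatorname{Var}_{\omega_\alpha}(\ell)/\operatorname{Var}_\sigma(L)$ is small for local observables of a many-body Gibbs state, which would make the deflation a resource.

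We show that increasing the volume cannot drive this ratio to zero, and that the same holds for the robust values at all budgets. Let $\sigma$ be the Gibbs state of a finite-range Hamiltonian of unit local strength on a finite subset of $\mathbb Z^d$, and let $L$ have finite range. Our main result, Theorem 2.1, provides states $\rho_\ell$, indexed by the eigenvalues of $L$, such that
$$
\sum_\ell\nu_L(\ell)\rho_\ell=\sigma,\qquad \operatorname{tr}(L\rho_\ell)-\mu=c\,(\ell-\mu),\qquad c=e^{-C(1+\beta)}.
$$
Thus a fixed fraction of every fluctuation of $L$, however rare, is realized by classical mixing. No clustering, translation invariance or bound on the terms of $L$ is assumed, so critical points and phase coexistence are included. Data processing then gives
$$
c\,\big(V^{\rm meas}_\alpha(q)-\mu\big)\le V_\alpha(q)-\mu\le V^{\rm meas}_\alpha(q)-\mu
$$
for all $\alpha$ and $q$. At $\alpha=1$ the dual form is a reverse Golden–Thompson inequality,
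$$
\operatorname{tr}\big[\sigma e^{c(L-\mu)}\big]\le\operatorname{tr}e^{\log\sigma+L-\mu}.
$$

The form of $c$ cannot be improved. Theorem 5.1 gives a product state, a three-body observable and a budget at which the ratio of the two excesses is $O(\beta e^{-\beta/4})$ for all $\alpha\ge1$. The ratio of the Kubo–Mori variance to the Born variance in this example is at least of order $1/\beta$, so the variance does not detect the effect. For $\alpha<1$ the ratio of the excesses is at least $(1-\alpha)/\alpha$ for every pair $(\sigma,L)$ (Proposition 5.2). For qubit systems of range at least two, the smallest ratio is therefore $e^{-\Theta(\beta)}$ as $\beta\to\infty$ exactly when $\alpha\ge1$. We do not determine the best constant in the exponent.

**Related work.** The closest earlier results concern second moments. The Falk–Bruch inequality and its relatives [2–4] bound the difference between quantum variances by a double commutator. Lower bounds on thermal variances at every temperature were developed for Hamiltonian learning [5, 6]. Volume-independent lower bounds on the Kubo–Mori variance are given in [7], and for spin chains in [8]. Combined with the Falk–Bruch inequality, such bounds control the deflation at $\alpha=1$ as $q\to0$, and we claim no novelty for that case. A power-law comparison of the variances of intensive observables is in [9, Prop. 4.4]. Theorem 2.1 compares entire laws, including their large-deviation tails.

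Reverse Golden–Thompson inequalities for general matrices [10] carry a multiplicative constant that depends on the spread of the spectra, and so grows with the volume. The two sides of the Golden–Thompson inequality generate the two rate functions of quantum large-deviation theory [11–13]. Corollary 2.2 shows that their finite-volume versions agree up to a bounded dilation about the mean.

The proof borrows several ideas. Preparing a quantum state from a classical law is Matsumoto's reverse test [14]. Section 3 uses the complex-rotation argument of Koma and Tasaki [15] and Montgomery-Smith's description of Rademacher sums [16]. Section 4 uses the exactly stationary Lindblad generators of Chen, Kastoryano and Gilyén [17], in the form given by Ding, Li and Lin [18], and an oscillation estimate modelled on that for interacting particle systems [19, Ch. I]. The example in Section 5 is built on Kitaev's unary clock [20]. The additional step here is to split a stationary channel into two channels selected by a fair coin. The fluctuations that these coins produce dominate, up to a constant, the part of the Born fluctuations that a measurement on the purification misses.

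Section 2 states the theorem and its consequences, and reduces it to the construction of two ensembles. These are built in Sections 3 and 4. Section 5 treats sharpness, Section 6 discusses the hypotheses, and Appendix A contains the classical proofs.

## Notation

**Spin systems.** $\Lambda\subset\mathbb Z^d$ is finite and each site carries $\mathbb C^{\mathsf D}$. Distances are in the maximum norm, and $B(x,r)=\{y\in\Lambda:|x-y|\le r\}$. An operator has *range* $R$ if it is a sum of operators supported on sets of diameter at most $R$, where $R\ge1$ is an integer. The letter $C$ denotes constants that depend only on $(d,R,\mathsf D)$ and may change from line to line. Unlabelled norms are operator norms.

**Oscillations.** $E_X$ is the normalized partial trace over $X\subset\Lambda$, tensored with the identity on $X$. Put $\delta_x(A)=\|A-E_xA\|$. Telescoping gives
$$
\|A-E_XA\|\le\sum_{x\in X}\delta_x(A). \tag{1}
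$$
If $A$ has range $R$, then $A-E_XA$ is supported within distance $R$ of $X$. After ordering the sites, such an $A$ can be written as
$$
A=E_\Lambda A+\sum_xA_x,\qquad A_x=E_{\{y<x\}}(A-E_xA), \tag{2}
$$
where $A_x$ is supported in $B(x,R)$ and $\|A_x\|\le\delta_x(A)$.

**State and observable.** Unless stated otherwise, $H$ is Hermitian of range $R$ with $\delta_x(H)\le1$ for all $x$, and $\sigma=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$ with $\beta\ge0$. The observable $L=\sum_\ell\ell P_\ell$ is Hermitian of range $R$. We write $\nu_L(\ell)=\operatorname{tr}(\sigma P_\ell)$, $\hat L=L-\mu I$, $\hat\ell=\ell-\mu$ and $v_x=\delta_x(L)$.

**Divergences.** We use the logarithmic scale $D_\alpha$. Its balls are those of [1] after a change of the budget variable. On $[\frac12,\infty]$, $D_\alpha$ is nondecreasing in $\alpha$ and monotone under channels [21, 22].

## 2. Reverse Born domination

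### 2.1 The decomposition theorem

**Theorem 2.1 (Reverse Born domination).** *There is a constant $C=C(d,R,\mathsf D)$ with the following property. Let $\Lambda,H,\beta,L$ be as above, and put $c=e^{-C(1+\beta)}$. Then there are states $\rho_\ell$, $\ell\in\operatorname{spec}L$, such that*
$$
\sum_\ell\nu_L(\ell)\rho_\ell=\sigma,\qquad\operatorname{tr}(\hat L\rho_\ell)=c\,\hat\ell. \tag{3}
$$

**Corollary 2.2 (Limits of the deflation).** *Under the same hypotheses and with the same $c$, the following hold.*

*(i) For all $\alpha\in[\frac12,\infty]$ and $q\ge0$,*
$$V_\alpha(q)-\mu\ge c\,\big(V_\alpha^{\rm meas}(q)-\mu\big).$$
*The same is true with $D_\alpha$ replaced by any divergence that is monotone under channels.*

*(ii) For all $t\in\mathbb R$,*
$$\operatorname{tr}\big[\sigma e^{ct\hat L}\big]\le\operatorname{tr}e^{\log\sigma+t\hat L}.$$

*(iii) For all $1\le p<\infty$ and $a\in\mathbb R$,*
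$$\operatorname{tr}\big[\sigma(c\hat L-a)_+^p\big]\le\operatorname{tr}\big[\sigma^{1/2p}(\hat L-a)\sigma^{1/2p}\big]_+^p.$$

*(iv) The law of $\mu+c\hat\ell$ under $\nu_L$ lies below $\omega_\infty$ in the convex order. In particular $\operatorname{Var}_{\omega_\alpha}(\ell)\ge c^2\operatorname{Var}_\sigma(L)$ for all $\alpha\in[\frac12,\infty]$.*

*Proof.* The channel $P\mapsto\rho_P=\sum_\ell P(\ell)\rho_\ell$ sends $\nu_L$ to $\sigma$, and $\operatorname{tr}(\hat L\rho_P)=c\,\mathbb E_P\hat\ell$. Data processing gives (i).

The quantum and classical Gibbs variational principles give (ii):
$$
\log\operatorname{tr}e^{\log\sigma+t\hat L}\ge\sup_P\{ct\,\mathbb E_P\hat\ell-D_1(P\|\nu_L)\}=\log\operatorname{tr}[\sigma e^{ct\hat L}].
$$

For (iii), let $p>1$ and $\alpha=p/(p-1)$. Call the left side $M$; we may assume $M>0$. Put $\rho=\sum_\ell\nu_L(\ell)(c\hat\ell-a)_+^{p-1}\rho_\ell$. Then $\operatorname{tr}[(\hat L-a)\rho]=M$. Data processing and homogeneity give $\|\sigma^{-1/2p}\rho\,\sigma^{-1/2p}\|_\alpha^\alpha\le M$. By Hölder's inequality,
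$$M\le\big\|[\sigma^{1/2p}(\hat L-a)\sigma^{1/2p}]_+\big\|_p\,M^{1/\alpha},$$
which is (iii). The case $p=1$ follows by continuity.

At $p=1$ the right side of (iii) equals $\int(\hat\ell-a)_+\,d\omega_\infty$ [1, Thm. 4.1]. The means agree, so this is the convex order in (iv). Finally, $\operatorname{Var}_{\omega_\alpha}\ge\operatorname{Var}_{\omega_\infty}$ by [1, Thm. 5.3]. $\square$

*Remark 2.3 (Tails from the free energy).* The Golden–Thompson inequality points the wrong way for bounding measured tails by a free energy. Part (ii) supplies the missing direction: for $a\ge0$,
$$
\nu_L(\hat\ell\ge a)\le\inf_{t\ge0}e^{-cta}\operatorname{tr}e^{\log\sigma+t\hat L}.
$$

### 2.2 Tools: the convex order

All random variables below are centered and take finitely many values. Write $X\preceq Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi$. For $0<u<1$ put
$$\operatorname{CVaR}_u(X)=\max\{\mathbb E[XT]/u:\ 0\le T\le1,\ \mathbb ET=u\}.$$
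This is nonincreasing in $u$, and the maximum is attained by a nondecreasing function $T$ of $X$.

We use two standard characterizations [23, §3.A]:

* $X\preceq Y$ if and only if $\operatorname{CVaR}_u(X)\le\operatorname{CVaR}_u(Y)$ for all $u$.
* $X\preceq Y$ if and only if there is a coupling with $\mathbb E[Y\mid X]=X$ (Strassen's theorem).

Since $u\operatorname{CVaR}_u(X)=(1-u)\operatorname{CVaR}_{1-u}(-X)$, it suffices to check $u\le\frac12$ when both variables are symmetric. Jensen's inequality gives
$$
\operatorname{CVaR}_u(X)\le t^{-1}\big(\log(1/u)+\log\mathbb Ee^{tX}\big),\qquad t>0. \tag{4}
$$

Let $\varepsilon_x$ be independent fair signs and put $S=\sum_xv_x\varepsilon_x$. List the $v_x$ as $v_{(1)}\ge v_{(2)}\ge\cdots$, padded with zeros, and define
$$
\kappa_k=\sum_{i\le k}v_{(i)}+\Big(k\sum_{i>k}v_{(i)}^2\Big)^{1/2},\qquad k\ge1.
$$
The next lemma is a form of the lower bound in [16]. Its proof is in Appendix A.

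**Lemma 2.4 (Rademacher sums).** *If $u\le2^{-k}$, then $\operatorname{CVaR}_u(S)\ge\kappa_k/4$.*

### 2.3 Proof of the decomposition theorem

The theorem is trivial if $L$ is a multiple of $I$, and we exclude this case from now on. An *ensemble* is a random state $\rho$ with finitely many values and $\mathbb E\rho=\sigma$. Its *signal* is the centered variable $\operatorname{tr}(\hat L\rho)$.

The first ensemble comes from measuring the mirror image of $L$ on the canonical purification of $\sigma$. Let $(\ell,\ell')$ have the joint law
$$
\pi(\ell,\ell')=\operatorname{tr}\big(P_\ell\,\sigma^{1/2}P_{\ell'}\,\sigma^{1/2}\big).
$$
This law is symmetric and both marginals are $\nu_L$. The states $\sigma_\ell=\sigma^{1/2}P_\ell\sigma^{1/2}/\nu_L(\ell)$ form the *mirror ensemble*. Its signal is $X=\mathbb E[\ell'\mid\ell]-\mu$, so
$$
\hat\ell=X+Z,\qquad Z=\mathbb E[\ell-\ell'\mid\ell]. \tag{5}
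$$
The following two propositions are proved in Sections 3 and 4.

**Proposition 2.5 (Mirror ensemble).** $\ \ell-\ell'\preceq C\sqrt{1+\beta}\;S$.

**Proposition 2.6 (Coin ensemble).** *There is an ensemble whose signal $Y$ satisfies $S\preceq e^{C(1+\beta)}Y$.*

*Proof of Theorem 2.1.* By Jensen's inequality $Z\preceq\ell-\ell'$. The two propositions then give $Z\preceq KY$ with $K=e^{C(1+\beta)}$. Put $c=1/(1+K)$. By (5), $c\hat\ell=cX+(1-c)Z/K$. Hence for convex $\varphi$,
$$
\mathbb E\varphi(c\hat\ell)\le c\,\mathbb E\varphi(X)+(1-c)\,\mathbb E\varphi(Y).
$$
Draw $\rho$ from the mirror ensemble with probability $c$, and from the coin ensemble otherwise. This is again an ensemble, and the display says that its signal $W$ satisfies $c\hat\ell\preceq W$.

Couple $\ell$ and $W$ so that $\mathbb E[W\mid\ell]=c\hat\ell$. Extend the coupling to $\rho$ using its conditional law given $W$. The states $\rho_\ell=\mathbb E[\rho\mid\ell]$ satisfy (3). Mixing each $\rho_\ell$ with $\sigma$ gives (3) for every smaller $c$. $\square$

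## 3. The mirror ensemble

We use the usual count of nested commutators. Let $M=\sum_xM_x$, with $M_x$ supported in $B(x,R)$ and $\|M_x\|\le w_x\le w$. If $A$ is supported in a ball of radius $4R$, then
$$
\|\operatorname{ad}_M^jA\|\le j!\,(C_0w)^j\|A\|,\qquad C_0=C_0(d,R). \tag{6}
$$
Indeed, after $i$ commutators each term is supported on at most $C(i+1)$ sites. At most $C(i+1)$ of the $M_x$ can therefore contribute to the next commutator.

By (1), $[M_x,H]=[M_x,H-E_{B(x,R)}H]$ has norm at most $Cw_x$, and it is supported in $B(x,2R)$. Thus $[M_y,[M_x,H]]$ vanishes unless $|x-y|\le3R$. In that case it is supported in $B(x,4R)$ and has norm at most $Cw_xw_y$. Applying (6) to these terms gives
$$
\|\operatorname{ad}_M^jH\|\le C\,(j-2)!\,(C_0w)^{j-2}\sum_xw_x^2,\qquad j\ge2. \tag{7}
$$

*Proof of Proposition 2.5.* By the definition of $\pi$,
$$
\mathbb Ee^{2t(\ell-\ell')}=\big\|e^{tL}\sigma^{1/2}e^{-tL}\big\|_2^2. \tag{8}
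$$
We may assume $E_\Lambda L=0$. Fix $k\ge1$. Use (2) to write $L=L'+L''$, where $L'$ collects the terms at the $k$ sites with the largest $v_x$ (all terms if $k\ge|\Lambda|$). Put
$$
t=\frac{\theta k}{\kappa_k},\qquad\theta=\frac1{2C_0\sqrt{1+\beta}}.
$$
The terms of $L''$ have norm at most $w=\kappa_k/k$, and $C_0tw\le\frac12$.

*Step 1 (large terms).* By (6), $\|e^{sL''}L'e^{-sL''}\|\le2\kappa_k$ for $0\le s\le t$. The operator $U(s)=e^{sL}e^{-sL''}$ solves $U'=Ue^{sL''}L'e^{-sL''}$. Grönwall's inequality, applied to $U$ and to $U^{-1}$, gives
$$\|U(t)^{\pm1}\|\le e^{2\theta k}.$$

*Step 2 (small terms).* Let $H_t=e^{tL''}He^{-tL''}$. Its Hermitian part is $\operatorname{Re}H_t=\frac12(H_t+H_{-t})$, in which the first-order term cancels. By (7),
$$
\|\operatorname{Re}H_t-H\|\le Ct^2\sum_{i>k}v_{(i)}^2\le C\theta^2k.
$$
Every matrix $A$ satisfies $\|e^A\|_2\le\|e^{\operatorname{Re}A}\|_2$ [24, §IX.3]. Therefore
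$$
\big\|e^{tL''}\sigma^{1/2}e^{-tL''}\big\|_2^2\le\frac{\operatorname{tr}e^{-\beta\operatorname{Re}H_t}}{\operatorname{tr}e^{-\beta H}}\le e^{C\beta\theta^2k}.
$$

*Step 3 (comparison).* By (8) and the first two steps,
$$\log\mathbb Ee^{2t(\ell-\ell')}\le8\theta k+C\beta\theta^2k\le Ck.$$
For $2^{-k-1}<u\le2^{-k}$, inequality (4) and Lemma 2.4 give
$$
\operatorname{CVaR}_u(\ell-\ell')\le\frac{Ck}{t}\le C\sqrt{1+\beta}\,\kappa_k\le C\sqrt{1+\beta}\,\operatorname{CVaR}_u(S).
$$
As $k$ varies this covers all $u\le\frac12$. Both variables are symmetric, so the convex order follows. $\square$

The mirror ensemble alone already bounds the deflation additively.

**Corollary 3.1 (Additive bound).** *For $\alpha\in[1,\infty]$ and $q\ge0$,*
$$V^{\rm meas}_\alpha(q)-V_\alpha(q)\le C\Big((1+\beta)\,q\sum_xv_x^2\Big)^{1/2}.$$

*Proof.* Let $D_\alpha(P\|\nu_L)\le q$. The state $\sum_\ell P(\ell)\sigma_\ell$ is feasible for $V_\alpha(q)$, and by (5) its expectation of $L$ is $\mathbb E_P\ell-\mathbb E_PZ$. Since $D_1(P\|\nu_L)\le q$, we have $\mathbb E_PZ\le(q+\log\mathbb Ee^{tZ})/t$ for $t>0$. Proposition 2.5 bounds the logarithm by $C(1+\beta)t^2\sum_xv_x^2$. Optimize in $t$. $\square$

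At fixed $\beta$ and $\alpha\ge1$, the ratio of the excesses thus tends to one along any sequence in which the measured excess divided by $(q\sum_xv_x^2)^{1/2}$ diverges.

## 4. The coin ensemble

At each of a set of sites we construct two quasi-local channels whose average preserves $\sigma$. They act differently on the expectation of $L$. Independent coins then choose between them. Maps act on observables throughout this section, so a channel is a unital completely positive map.

### 4.1 Dominant sites

The $v_x$ may have very different sizes, and the tail of a quasi-local channel may reach a much larger term of $L$. We work only at sites where this effect is controlled. Put
$$
\bar v_x=\max_y\frac{v_y}{(1+|x-y|)^{d+1}},\qquad\Lambda_*=\{x:\bar v_x=v_x\},\qquad S_*=\sum_{x\in\Lambda_*}v_x\varepsilon_x.
$$
Then $\bar v_x>0$, $\bar v_x\ge v_x$, and
$$
\bar v_y\le(1+|x-y|)^{d+1}\bar v_x. \tag{9}
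$$

**Lemma 4.1 (Dominant sites suffice).** $\ S\preceq CS_*$.

The proof is in Appendix A. We measure oscillations by the seminorm $[A]=\max_y\delta_y(A)/\bar v_y$. Note that $[L]\le1$.

### 4.2 Quasi-local operators and maps

Put $\gamma=3d+3$, and define
$$
\|A\|_{(x)}=\inf\Big\{\sum_{r\ge0}(1+r)^\gamma\|A_r\|:\ A=\sum_{r\ge0}A_r,\ A_r\text{ supported in }B(x,r)\Big\},
$$
where $r$ runs over the integers. This norm dominates $\|A\|$, is submultiplicative, and is invariant under adjoints.

Write $A(t)=e^{itH}Ae^{-itH}$. The Lieb–Robinson bound [25, 26] states that, for $A$ supported in $B(x,r)$ and $r'\ge r$,
$$
\|A(t)-E_{\Lambda\setminus B(x,r')}A(t)\|\le C(1+r)^de^{C|t|-(r'-r)}\|A\|.
$$
The right side is at most $Ce^{-r'/2}\|A\|$ once $r'\ge C(1+r+|t|)$. Telescoping from that radius on, and then summing over a decomposition of a general $A$, gives
$$
\|A(t)\|_{(x)}\le C(1+|t|)^\gamma\|A\|_{(x)}. \tag{10}
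$$
Consequently, if $h(E)=\int\check h(t)e^{itE}dt$, then
$$
\|h(\operatorname{ad}_H)A\|_{(x)}\le C\|A\|_{(x)}\int|\check h(t)|(1+|t|)^\gamma dt. \tag{11}
$$

Call a linear map $\mathcal G$ on operators *localized in $X$* if $\mathcal G(I)=0$ and $\mathcal G=\mathcal G_X\otimes\mathrm{id}_{\Lambda\setminus X}$. For a map that annihilates $I$, define $\|\mathcal G\|_{(x)}$ by the formula above, with pieces localized in $B(x,r)$. The norm of a piece is its norm as a map on the full algebra. The resulting norm is submultiplicative under composition. For
$$\mathcal L_{K,K'}(A)=K^*AK'-\tfrac12\{K^*K',A\},\qquad\mathcal L_K=\mathcal L_{K,K},$$
expanding the operators into their pieces gives
$$
\|\mathcal L_{K,K'}\|_{(x)}\le2\|K\|_{(x)}\|K'\|_{(x)},\qquad\|\operatorname{ad}_G\|_{(x)}\le2\|G\|_{(x)}. \tag{12}
$$

A map $\mathcal G$ localized in $B(x,r)$ annihilates $E_{B(x,r)}A$. By (1) and (9), whenever $|z-x|\le r+R$,
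$$
\|\mathcal GA\|\le\|\mathcal G\|\sum_{y\in B(x,r)}\delta_y(A)\le C(1+r)^{2d+1}\|\mathcal G\|\,[A]\,\bar v_z. \tag{13}
$$
For the same reason, $\mathcal GL$ is supported in $B(x,r+R)$. Summing (13) over pieces shows that every $\mathcal G$ with $\mathcal G(I)=0$ satisfies
$$
\|\mathcal GA\|\le C\|\mathcal G\|_{(x)}[A]\,v_x,\qquad x\in\Lambda_*. \tag{14}
$$

### 4.3 One coin

**Lemma 4.2 (Splitting a stationary channel).** *There is $b=e^{C(1+\beta)}$ such that, for every $x\in\Lambda_*$ and $0<\tau\le1/b$, there are channels $\Phi_x^\pm$ with the following properties.*

*(i) $\operatorname{tr}\big[\sigma\,\tfrac12(\Phi_x^++\Phi_x^-)(A)\big]=\operatorname{tr}(\sigma A)$ for all $A$.*

*(ii) $\|\Phi_x^\pm-\mathrm{id}\|_{(x)}\le b\tau$.*

*(iii) $\operatorname{tr}\big[\sigma(\Phi_x^+-\Phi_x^-)(L)\big]\ge(\tau/2-b^2\tau^2)\,v_x$.*

*Proof.* *Step 1 (a local move).* Let $B=B(x,R)$. The Hermitian operator $L-E_xL$ is supported in $B$. Hence there is a state $\xi_1$ on $B$ in which its expectation is $\pm v_x$. Put $\xi_2=E_x\xi_1$.

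The expectations of $L$ in the two states $\xi_i\otimes\operatorname{tr}_B\sigma$ differ by $v_x$, so one of them differs from $\mu$ by at least $v_x/2$. Let $\Psi$ be the channel that replaces the state on $B$ by that $\xi_i$. It has at most $C$ Kraus operators $J_1,J_2,\dots$, all supported in $B$ and of norm at most one. Thus
$$
\Psi-\mathrm{id}=\sum_{j\ge1}\mathcal L_{J_j},\qquad|\operatorname{tr}[\sigma(\Psi-\mathrm{id})(L)]|\ge v_x/2. \tag{15}
$$

*Step 2 (filtering).* Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$. For $\Omega\ge1$ put
$$K_j=\chi(\operatorname{ad}_H/\Omega)J_j=\int\check\chi(t)\,J_j(t/\Omega)\,dt.$$
The commutator $[H,J_j]$ is supported in $B(x,2R)$ and has norm at most $C$. By (10), $\|J_j(s)-J_j\|_{(x)}\le C|s|(1+|s|)^\gamma$. Hence $\|K_j-J_j\|_{(x)}\le C/\Omega$.

In particular $M=\sum_{j\ge1}K_j^*K_j$ satisfies $\|M\|_{(x)}\le C$. For $\lambda\ge\max(\Omega,2\|M\|_{(x)})$ define
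$$
K_0=(\lambda-M)^{1/2}-\lambda^{1/2},\qquad\mathcal G^+=\sum_{j\ge0}\mathcal L_{K_j}.
$$
The binomial series and the inequality $1-\sqrt{1-y}\le y$ give $\|K_0\|_{(x)}\le\|M\|_{(x)}/\sqrt\lambda$. By (12),
$$\|\mathcal G^+-(\Psi-\mathrm{id})\|_{(x)}\le C/\Omega.$$
In view of (14) and (15), we can fix $\Omega=\Omega(d,R,\mathsf D)$ so that
$$
|\operatorname{tr}[\sigma\,\mathcal G^+(L)]|\ge v_x/4 \tag{16}
$$
for every admissible $\lambda$. This $\Omega$ does not depend on $\beta$.

For Hermitian $K$, the map $\mathcal L_K=-\frac12\operatorname{ad}_K^2$ is unchanged when a real scalar is added to $K$. Therefore
$$
(\mathcal G^++\lambda\,\mathrm{id})(A)=(\lambda-M)^{1/2}A(\lambda-M)^{1/2}+\sum_{j\ge1}K_j^*AK_j, \tag{17}
$$
and this map is completely positive. This is the reason for including $K_0$.

*Step 3 (modular bounds).* Let $\|A\|'=\|A\|_{(x)}+\|[H,A]\|_{(x)}$. This norm is also submultiplicative and invariant under adjoints.

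For $j\ge1$, consider $K_j$, $\sigma^{\pm1/2}K_j\sigma^{\mp1/2}$ and their commutators with $H$. Each has the form $h(\operatorname{ad}_H)J_j$ with
$$h(E)=E^ie^{s\beta E}\chi(E/\Omega),\qquad i\in\{0,1\},\quad s\in\{0,\pm\tfrac12\}.$$
These functions are supported in a fixed interval, and their derivatives up to order $\gamma+2$ are bounded by $e^{C(1+\beta)}$. By (11), the $\|\cdot\|'$-norms of $K_j$ and $\sigma^{\pm1/2}K_j\sigma^{\mp1/2}$ are at most $e^{C(1+\beta)}$. The same then holds for $M$ and for $\tilde M=\sigma^{1/2}M\sigma^{-1/2}$.

Fix $\lambda=e^{C(1+\beta)}$ larger than $\Omega$, $2\|M\|'$ and $2\|\tilde M\|'$. The binomial series in $M/\lambda$ and in $\tilde M/\lambda$ bound $K_0$ and $\sigma^{1/2}K_0\sigma^{-1/2}$. With $K_j'=\sigma^{1/2}K_j^*\sigma^{-1/2}$ we conclude that
$$
\|K_j\|',\ \|K_j'\|'\le e^{C(1+\beta)},\qquad j\ge0. \tag{18}
$$

*Step 4 (stationary completion).* Following [17, 18], put
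$$
N=\sum_{j\ge0}\big(K_j^*K_j+K_j'^*K_j'\big),\qquad G=\tfrac i2\tanh\big(\tfrac\beta4\operatorname{ad}_H\big)N,\qquad\mathcal G^-=\sum_{j\ge0}\mathcal L_{K_j'}+i\operatorname{ad}_G.
$$
The operator $G$ is Hermitian, so $\mathcal G^-$ is a Lindblad generator. Let $\mathcal G=\mathcal G^++\mathcal G^-$. We have
$$K_j'\sigma K_j'^*=\sigma^{1/2}K_j^*K_j\sigma^{1/2},\qquad K_j\sigma K_j^*=\sigma^{1/2}K_j'^*K_j'\sigma^{1/2}.$$
The adjoint of $\mathcal G$ therefore maps $\sigma$ to $\sigma^{1/2}N\sigma^{1/2}-\frac12\{N,\sigma\}-i[G,\sigma]$. In an eigenbasis of $H$, where $\sigma$ has eigenvalues $p_k$, this operator has entries
$$
-\tfrac12(\sqrt{p_k}-\sqrt{p_l})^2N_{kl}+i(p_k-p_l)G_{kl},\qquad G_{kl}=-\frac i2\,\frac{\sqrt{p_k}-\sqrt{p_l}}{\sqrt{p_k}+\sqrt{p_l}}\,N_{kl}.
$$
They all vanish, so $e^{\tau\mathcal G}$ preserves $\sigma$.

To bound $G$, use the Fourier representation [5, App. B]
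$$\frac{\tanh E}{E}=\frac1\pi\int e^{itE}\log\coth\frac{\pi|t|}4\,dt.$$
Its kernel is integrable and decays exponentially. By (10), $\|G\|_{(x)}\le C(1+\beta)^{\gamma+1}\|[H,N]\|_{(x)}$. Together with (12) and (18), this gives
$$\|\mathcal G^+\|_{(x)}+\|\mathcal G^-\|_{(x)}\le b_0:=e^{C(1+\beta)}.$$

*Step 5 (splitting).* Let $\tau\le\min(1/b_0,1/(2\lambda))$ and define
$$
\Phi^-_x=e^{\tau\mathcal G^-},\qquad\Phi_x^+=2e^{\tau\mathcal G}-e^{\tau\mathcal G^-}.
$$
Both maps are unital, and $\Phi_x^-$ is a channel. Expand $e^{\tau(\mathcal G+\lambda)}$ in a Dyson series around $e^{\tau\mathcal G^-}$, with the perturbation (17). Every term is completely positive, so $e^{\tau\mathcal G}-e^{-\lambda\tau}e^{\tau\mathcal G^-}$ is completely positive. Since $2e^{-\lambda\tau}\ge1$, $\Phi_x^+$ is a channel too.

The average of the two channels is $e^{\tau\mathcal G}$, which proves (i). The exponential series gives
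$$
\|\Phi_x^\pm-\mathrm{id}\|_{(x)}\le Cb_0\tau,\qquad\|\Phi_x^+-\Phi_x^--2\tau\mathcal G^+\|_{(x)}\le Cb_0^2\tau^2.
$$
Take $b=\max(2\lambda,Cb_0)$ with $C$ large. Then (ii) holds. By (14) and (16), (iii) holds with an absolute value on the left. Exchanging the labels $\pm$ if necessary gives (iii). $\square$

### 4.4 Many coins

*Proof of Proposition 2.6.* List $\Lambda_*$ as $x_1,\dots,x_m$, and put $\Theta_i=\Phi_{x_i}^{\varepsilon_{x_i}}$. Define states $\rho_\varepsilon$ by
$$
\operatorname{tr}(\rho_\varepsilon A)=\operatorname{tr}[\sigma\,\Theta_1\cdots\Theta_m(A)].
$$
By independence and Lemma 4.2(i), $\mathbb E\rho_\varepsilon=\sigma$. Let $Y(\varepsilon)$ be the signal of this ensemble. We show that, for small $\tau$, it increases in each sign at a definite rate, whatever the other signs are.

Fix $\varepsilon$ and put $\eta=b\tau$. By Lemma 4.2(ii) we can write $\Theta_i-\mathrm{id}=\Delta_i=\sum_r\Delta_{i,r}$, with $\Delta_{i,r}$ localized in $B(x_i,r)$ and
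$$\|\Delta_{i,r}\|\le2\eta(1+r)^{-\gamma}.$$

*Step 1 (the observable changes little).* Let $A_i=\Theta_{i+1}\cdots\Theta_m(L)-L$. Then $A_m=0$ and $A_{i-1}=\Theta_iA_i+\Delta_iL$. Since $\Theta_i$ is a contraction,
$$
\delta_z(A_{i-1})\le\delta_z(A_i)+\sum_r\Big(\big\|(E_z\Delta_{i,r}-\Delta_{i,r}E_z)A_i\big\|+\delta_z(\Delta_{i,r}L)\Big).
$$
The map $E_z\Delta_{i,r}-\Delta_{i,r}E_z$ vanishes unless $z\in B(x_i,r)$, and in that case it is localized in $B(x_i,r)$. The term $\delta_z(\Delta_{i,r}L)$ vanishes unless $|z-x_i|\le r+R$, and it is at most $2\|\Delta_{i,r}L\|$.

Let $a=\max_i[A_i]$, which is finite. By (13), the $r$-th summand is at most
$$C\eta(1+a)(1+r)^{2d+1-\gamma}\,\bar v_z\,\mathbf 1\{|z-x_i|\le r+R\}.$$
For given $z$ and $r$, at most $C(1+r)^d$ indices $i$ contribute. Since $3d+1-\gamma=-2$, summing over $i$ and $r$ gives $a\le C\eta(1+a)$. Hence, when $\eta$ is below a constant,
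$$
[A_i]\le C\eta\qquad\text{for all }i. \tag{19}
$$

*Step 2 (the state changes little locally).* For any operator $F$, telescoping and the first inequality in (13) give
$$
\|\Theta_1\cdots\Theta_{i-1}F-F\|\le\sum_{j<i}\|\Delta_jF\|\le C\eta\sum_y\delta_y(F). \tag{20}
$$

*Step 3 (monotonicity).* Let $x=x_i$, $\mathcal T=\Phi_x^+-\Phi_x^-$ and $F=\mathcal TL$. Since $\|\mathcal T\|_{(x)}\le2\eta$, (13) shows that $F$ is a sum over $r$ of operators supported in $B(x,r+R)$, with norms at most $C\eta(1+r)^{2d+1-\gamma}v_x$. Therefore $\sum_y\delta_y(F)\le C\eta v_x$. Also $\|\mathcal TA_i\|\le C\eta^2v_x$, by (14) and (19).

Changing $\varepsilon_x$ from $-1$ to $+1$ changes $Y$ by
$$
\operatorname{tr}\big[\sigma\,\Theta_1\cdots\Theta_{i-1}(F+\mathcal TA_i)\big]\ge\operatorname{tr}(\sigma F)-C\eta^2v_x\ge\big(\tau/2-Cb^2\tau^2\big)v_x,
$$
where we used (20) and Lemma 4.2(iii). Choose $\tau=1/(C'b^2)$, with $C'$ a large constant. Then $\eta$ is small enough for (19), and the increment is at least $\tau v_x/4$.

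*Step 4 (convex order).* By Step 3, the centered function $Y-\frac\tau8S_*$ is nondecreasing in every sign. Let $T$ be an optimizer for $\operatorname{CVaR}_u(S_*)$ that is a nondecreasing function of $S_*$. Then $T$ is also nondecreasing in every sign.

Harris's inequality [27] states that nondecreasing functions of independent signs are nonnegatively correlated. Hence $\mathbb E[YT]\ge\frac\tau8\mathbb E[S_*T]$. This holds for each $u$, so $\frac\tau8S_*\preceq Y$. Lemma 4.1 completes the proof. $\square$

## 5. Sharpness

### 5.1 Exponential deflation for $\alpha\ge1$

The observable constructed below has an eigenvalue whose Born weight is only polynomially small in the length $m$ of the chain. A state whose expectation comes close to that eigenvalue needs of order $m$ excitations.

**Theorem 5.1 (Exponential deflation).** *Let $\beta\ge3$ and $m=\lfloor e^{\beta/4}\rfloor$. On a chain of $m$ qubits let $H=\sum_{k=1}^m|1\rangle\langle1|_k$. There are a nonscalar observable $L$ of range $2$ and a budget $0<q\le C\beta$ such that, for all $\alpha\in[1,\infty]$,*
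$$
V_\alpha(q)-\mu\le C\beta e^{-\beta/4}\,\big(V_\alpha^{\rm meas}(q)-\mu\big).
$$
*Here $C$ is an absolute constant.*

*Proof.* Put $a_1=m^{-2}$, and $a_k=1$ for $k\ge2$. On the sites $k-1,k,k+1$ let
$$\phi_k=|1\rangle_{k-1}\otimes(|1\rangle-a_k|0\rangle)_k\otimes|0\rangle_{k+1},$$
omitting factors outside the chain. Define
$$
L=8m^{-3}H-\sum_{k=1}^m|\phi_k\rangle\langle\phi_k|\ \le\ 8m^{-3}H. \tag{21}
$$

*Step 1 (the mean).* The state $\sigma$ is diagonal, and each site is excited with probability at most $e^{-\beta}\le m^{-4}$. The expectation of $|\phi_k\rangle\langle\phi_k|$ is therefore at most $m^{-4}$ for $k\ge2$, and at most $2m^{-4}$ for $k=1$. Since $m\ge2$,
$$
-2m^{-3}\le\mu\le8m^{-6}\le\tfrac12m^{-2}. \tag{22}
$$

*Step 2 (an eigenvalue).* The span of the vectors $|1^k0^{m-k}\rangle$, $0\le k\le m$, is invariant under $L$. On this span $L$ is the Jacobi matrix with quadratic form
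$$
8m^{-3}\sum_kk|\psi_k|^2-|\psi_1-m^{-2}\psi_0|^2-\sum_{k=2}^m|\psi_k-\psi_{k-1}|^2.
$$
Let $\lambda$ be its largest eigenvalue. The vector $\psi_k=k$ has form value at least $2m-m=m$ and squared norm at most $m^3$. Together with (21) this gives
$$m^{-2}\le\lambda\le8m^{-2}.$$

*Step 3 (its Born weight).* By the Perron–Frobenius theorem the corresponding eigenvector $\psi$ is positive. Normalize it by $\psi_0=1$. Put $u_0=m^{-2}$, and $u_k=\psi_k$ for $k\ge1$. The eigenvalue equations give
$$
u_1-u_0=m^2\lambda\le8,\qquad u_{k+1}-2u_k+u_{k-1}=(\lambda-8m^{-3}k)u_k\le8m^{-2}u_k\quad(1\le k<m).
$$
Let $y_k=u_k/m+(u_{k+1}-u_k)_+$ for $0\le k<m$. Then $y_0\le9$, $u_{k+1}\le my_k$ and $y_{k+1}\le(1+9/m)y_k$. Hence $\psi_k\le9e^9m$ for all $k$, and $\|\psi\|^2\le Cm^3$.

The diagonal entry of $\sigma$ at $|0^m\rangle$ is at least $1-m^{-3}\ge\frac12$. It follows that
$$\nu_L(\lambda)\ge\frac{\langle\psi|\sigma|\psi\rangle}{\|\psi\|^2}\ge\frac1{Cm^3}.$$

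*Step 4 (the two values).* Take $q=-\log\nu_L(\lambda)\le C\beta$. The point mass at $\lambda$ has Rényi divergence $q$ from $\nu_L$ at every order. By (22),
$$V^{\rm meas}_\alpha(q)-\mu\ge\lambda-\mu\ge\tfrac12m^{-2}.$$
If $\alpha\ge1$ and $D_\alpha(\rho\|\sigma)\le q$, then $D_1(\rho\|\sigma)\le q$. Since $H$ commutes with $\sigma$, the Gibbs variational principle gives $\operatorname{tr}(H\rho)\le q+\log\operatorname{tr}(\sigma e^H)\le q+1$. By (21) and (22),
$$V_\alpha(q)-\mu\le(8q+10)\,m^{-3}.$$
The ratio is at most $(16q+20)/m\le C\beta e^{-\beta/4}$. $\square$

The example also limits the reverse Golden–Thompson inequality. By the dual formula [1, Thm. 3.2], Corollary 2.2(ii) with a constant $c$ implies Corollary 2.2(i) at $\alpha=1$ with the same constant. So for qubits and $R\ge2$, the constant in Theorem 2.1 and in Corollary 2.2(ii) cannot exceed $C\beta e^{-\beta/4}$ when $\beta\ge3$.

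The observable (21) changes the energy by at most one. The logarithmic mean of $1$ and $e^{-\beta}$ is $(2/\beta)\tanh(\beta/2)$ times their arithmetic mean. By [1, Cor. 5.3],
$$\operatorname{Var}_{\omega_1}(\ell)\ge\tfrac2\beta\tanh(\tfrac\beta2)\operatorname{Var}_\sigma(L).$$
In this example the deflation at a finite budget is thus exponentially stronger than its linearization indicates.

### 5.2 The orders $\alpha<1$

**Proposition 5.2 (Bounded deflation below order one).** *Let $\sigma$ be any faithful state and $L$ any observable in finite dimension. For $\alpha\in[\frac12,1)$ and $q\ge0$,*
$$
V_\alpha(q)-\mu\ge\frac{1-\alpha}\alpha\,\big(V_\alpha^{\rm meas}(q)-\mu\big).
$$

*Proof.* Put $\theta=(1-\alpha)/\alpha\le1$. Hölder's inequality gives $\|\rho^{1/2}\sigma^{1/2}\|_1\le\|\rho^{1/2}\sigma^{\theta/2}\|_{2\alpha}$, which says that $\theta D_\alpha\le D_{1/2}$. Hence $V_\alpha(q)\ge V_{1/2}(\theta q)$.

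The function $V_{1/2}$ is concave, because $D_{1/2}(\cdot\|\sigma)$ is convex. Therefore $V_{1/2}(\theta q)-\mu\ge\theta\,(V_{1/2}(q)-\mu)$. Finally, $V_{1/2}=V_{1/2}^{\rm meas}$ by [1, Prop. 6.1], and $V_{1/2}^{\rm meas}\ge V_\alpha^{\rm meas}$ by monotonicity in the order. $\square$

## 6. Discussion

For lattice systems of fixed range and local dimension, strong deflation requires low temperature. A large volume cannot produce it alone. By Corollary 2.2(i), neither can a change to the Petz, measured or maximal divergences at orders where they satisfy data processing.

Some locality of the observable is needed. In the product state of Theorem 5.1 on any number $m$ of qubits, take $L$ to be the product of all the Pauli $X$ operators. Its Born variance is $1$, while $\operatorname{Var}_{\omega_2}(\ell)=\operatorname{tr}(\sigma^{1/2}L\sigma^{1/2}L)=\cosh(\beta/2)^{-m}$.

The other case proposed in [1, §7] is a generic pair in high dimension. For averaged variances it has an elementary answer. Let $\sigma$ have eigenvalues $p_1,\dots,p_n$, and let $L$ be a Haar-random conjugate of a nonzero traceless observable. Then $\mathbb E\,L_{ij}\overline{L_{kl}}$ is proportional to $\delta_{ik}\delta_{jl}-\delta_{ij}\delta_{kl}/n$. With the mean $M_{1/\alpha}(a,b)\ge\min(a,b)$ of [1, §5], this gives
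$$
\frac{\mathbb E\operatorname{Var}_{\omega_\alpha}(\ell)}{\mathbb E\operatorname{Var}_\sigma(L)}=\frac{\sum_{i,j}M_{1/\alpha}(p_i,p_j)-\operatorname{tr}\sigma^2}{n-\operatorname{tr}\sigma^2}.
$$
The ratio stays bounded below whenever a fixed fraction of the eigenvalues are of order $1/n$. For a Hilbert–Schmidt random state and $\alpha=2$, the Marchenko–Pastur law gives the limit $(8/3\pi)^2\approx0.72$.

Two questions remain open. The first is the best exponential rate in Theorem 2.1. The second is whether the theorem holds on all graphs of bounded degree. Section 3 needs only bounded degree, but Section 4 uses polynomial volume growth to sum the tails of the channels.

## Appendix A. Classical tools: proofs

**Proof of Lemma 2.4.** Split the ordered indices into the $k$ blocks $I_j=\{j,j+k,j+2k,\dots\}$, $1\le j\le k$. Let $S_j$ be the part of $S$ belonging to $I_j$, and put $s_j^2=\mathbb ES_j^2$. Since $\mathbb ES_j^4\le3s_j^4$, Hölder's inequality gives $\mathbb E|S_j|\ge s_j/\sqrt3$.

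The test $T=\prod_j\frac12(1+\operatorname{sgn}S_j)$ has mean $2^{-k}$. By independence, $2^k\,\mathbb E[ST]=\sum_j\mathbb E|S_j|$.

Because the coefficients are ordered, $s_j\ge v_{(j)}$ and $ks_j^2\ge\sum_{i>k}v_{(i)}^2$. Thus $\sum_js_j$ is at least each of the two terms of $\kappa_k$. Hence $\operatorname{CVaR}_{2^{-k}}(S)\ge\kappa_k/(2\sqrt3)\ge\kappa_k/4$. Monotonicity in $u$ finishes the proof. $\square$

**Proof of Lemma 4.1.** For each $x$, choose a site $y(x)$ attaining the maximum that defines $\bar v_x$. By (9),
$$\bar v_{y(x)}\le(1+|x-y(x)|)^{d+1}\bar v_x=v_{y(x)},$$
so $y(x)\in\Lambda_*$.

For $z\in\mathbb Z^d$ put $w_z=(1+|z|)^{-d-1}$, and let $S^{(z)}$ be the part of $S$ indexed by the sites with $x-y(x)=z$. On these sites $y(\cdot)$ is injective and $v_x\le w_zv_{y(x)}$.

For convex $\varphi$, the expectation $\mathbb E\varphi(\sum_ya_y\varepsilon_y)$ is even and convex in each $a_y$, hence nondecreasing in $|a_y|$. Therefore $S^{(z)}\preceq w_zS_*$. With $w=\sum_zw_z<\infty$, convexity gives
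$$
\mathbb E\varphi(S)\le\sum_z\frac{w_z}w\,\mathbb E\varphi\Big(\frac w{w_z}S^{(z)}\Big)\le\mathbb E\varphi(wS_*).\qquad\square
$$

## References

1. L. Rey-Bellet, *Quantum robustness via sandwiched Rényi divergences*, arXiv:2611.12738.
2. H. Falk, L. W. Bruch, *Susceptibility and fluctuation*, Phys. Rev. 180 (1969).
3. F. J. Dyson, E. H. Lieb, B. Simon, *Phase transitions in quantum spin systems with isotropic and nonisotropic interactions*, J. Stat. Phys. 18 (1978).
4. M. Lewin, P. T. Nam, N. Rougerie, *Classical field theory limit of many-body quantum Gibbs states in 2D and 3D*, arXiv:1810.08370, Thm. 7.2.
5. A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar, *Sample-efficient learning of quantum many-body systems*, arXiv:2004.07266.
6. C.-F. Chen, A. Anshu, Q. T. Nguyen, *Learning quantum Gibbs states locally and efficiently*, arXiv:2504.02706.
7. *Volume-independent strong convexity of quantum log-partition functions*, arXiv:2612.44463.
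8. *Optimal learning of quantum spin chains at any temperature*, arXiv:2612.29316.
9. *Slowdowns from phase coexistence for quasi-local quantum Gibbs samplers*, arXiv:2612.39095.
10. J.-C. Bourin, Y. Seo, *Reverse inequality to Golden–Thompson type inequalities: comparison of $e^{A+B}$ and $e^Ae^B$*, Linear Algebra Appl. 426 (2007).
11. K. Netočný, F. Redig, *Large deviations for quantum spin systems*, J. Stat. Phys. 117 (2004).
12. M. Lenci, L. Rey-Bellet, *Large deviations in quantum lattice systems: one-phase region*, J. Stat. Phys. 119 (2005).
13. F. Hiai, M. Mosonyi, H. Ohno, D. Petz, *Free energy density for mean field perturbation of states of a one-dimensional spin chain*, Rev. Math. Phys. 20 (2008).
14. K. Matsumoto, *A new quantum version of f-divergence*, arXiv:1311.4722.
15. T. Koma, H. Tasaki, *Decay of superconducting and magnetic correlations in one- and two-dimensional Hubbard models*, Phys. Rev. Lett. 68 (1992).
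16. S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc. 109 (1990).
17. C.-F. Chen, M. J. Kastoryano, A. Gilyén, *An efficient and exact noncommutative quantum Gibbs sampler*, arXiv:2311.09207.
18. Z. Ding, B. Li, L. Lin, *Efficient quantum Gibbs samplers with Kubo–Martin–Schwinger detailed balance condition*, arXiv:2404.05998.
19. T. M. Liggett, *Interacting Particle Systems*, Springer, 1985.
20. A. Yu. Kitaev, A. H. Shen, M. N. Vyalyi, *Classical and Quantum Computation*, AMS, 2002.
21. M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel, *On quantum Rényi entropies: a new generalization and some properties*, J. Math. Phys. 54 (2013).
22. R. L. Frank, E. H. Lieb, *Monotonicity of a relative Rényi entropy*, J. Math. Phys. 54 (2013).
23. M. Shaked, J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.
24. R. Bhatia, *Matrix Analysis*, Springer, 1997.
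25. E. H. Lieb, D. W. Robinson, *The finite group velocity of quantum spin systems*, Comm. Math. Phys. 28 (1972).
26. B. Nachtergaele, R. Sims, A. Young, *Quasi-locality bounds for quantum lattice systems I*, J. Math. Phys. 60 (2019).
27. T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. 56 (1960).
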